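\documentclass[english]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb,bm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks]{hyperref}

\newcommand{\W}{\mathcal{W}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Pro}{\mathcal{P}_2(\R^d)}
\newcommand{\V}{\mathcal{V}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Law}{\mathcal{L}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\dr}{\,\mathrm{d}}
\DeclareMathOperator{\dist}{dist}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{The sharp worst-case rate of forgetting for the Mortensen observer\\ with Wasserstein observations of bounded density}
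\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how fast the Mortensen observer on the Wasserstein space, introduced by Morange, forgets its prior. We treat the model without drift in which the observation cost is half the squared Wasserstein distance to an observed measure. Its Euclidean analogue is a Kalman-Bucy filter, which forgets exponentially fast.

When the observed measures have uniformly bounded densities and supports, we prove that the observers associated with any two proper, non-negative, narrowly lower semi-continuous priors are at $\W_2$ distance $O(t^{-1/4})$ at time $t$. This rate is optimal in every dimension $d\geq2$: we construct one Lipschitz observation of this kind and two fixed priors for which it is attained along a sequence of times. Exponential forgetting fails even for an eventually periodic observation. Without the bound on the density, the prior may never be forgotten if $d\geq 2$, whereas forgetting is exponential if $d=1$.
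\end{abstract}

\tableofcontents

\section*{Introduction}

An observer is started from a guess on the initial state, and it is only useful if the effect of this guess fades. For the Kalman-Bucy filter \cite{KB}, under observability and controllability assumptions, it fades exponentially. The same question has been studied for stochastic filters, see \cite{OP}, and for the minimum-energy observer of Mortensen \cite{MOR}, see \cite{KRE}. Exponential forgetting in Wasserstein distance was recently proved for the mean-field ensemble Kalman filter in the linear detectable case \cite{HPS}.
\medbreak
In \cite{M}, Morange defined a Mortensen observer whose state is a probability measure, and studied the Hamilton-Jacobi-Bellman equation of its value function. One of his model observation costs is $\frac12\W_2^2(\rho,\nu_t)$, where $\nu_t$ is an observed measure. The criterion is then that of the simplest Kalman-Bucy filter, with the Euclidean distance replaced by $\W_2$. The long-time behaviour of the observer is not considered in \cite{M}. We ask whether it forgets its prior, and at what rate. No relation between the data and the model is assumed.
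\medbreak
The closest earlier work is that of Emerick and Bamieh \cite{EB}, who use the same running cost for swarm tracking. For a constant target and an absolutely continuous initial measure, they show that the optimal curve follows a geodesic and is governed by a scalar linear-quadratic problem. They also refer to earlier results in dimension one. A related estimation problem for linear ensembles appears in \cite{CK}. The phenomenon studied here requires both a moving target and $d\geq2$.
\medbreak
Our question is also related to the turnpike property. Exponential turnpike theorems for deterministic mean-field control are proved in \cite{BCST} by a second-order analysis, whereas the squared Wasserstein distance is not smooth. For first-order mean-field games, the monotonicity argument of \cite{LL} controls a time integral of the discrepancy between two solutions, as in \cite{CAR}. A bounded time integral does not force decay at the final time, which is the only time at which an observer is read.
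\medbreak
Our first result is that, for the model without drift and for observations with uniformly bounded densities and supports, two observers are at distance $O(t^{-1/4})$. The proof combines the monotonicity argument with a strong convexity inequality for $\W_2^2$, of the type introduced for barycenters in \cite{CDM}, and with a two-sided expansion of the cost-to-go.
\medbreak
Our second and main result is that the exponent $1/4$ is exact when $d\geq2$. We first arrange that a wrong prior leaves a mass of order $1/t$ at the wrong place during the whole interval $[0,t]$. We then design observations which force the observer to double this mass repeatedly just before time $t$, until it is of order $t^{-1/2}$. The design is modelled on switched-capacitor converters \cite{MM}. We are not aware of an earlier construction of this kind in optimal transport.
\medbreak
\textbf{Organization of the paper.} Section 1 collects the background. Section 2 states the results and treats the cases of dimension one and of atomic observations. The upper bound is proved in Section 3 and its optimality in Section 4. Section 5 lists the questions which remain open.

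\section{Background on linear filtering and on optimal transport}

\subsection{The Euclidean filter}

Let $y\in L^2(0,t;\R^d)$. Among curves with prescribed $x(0)$, the unique minimizer of $\frac12\int_0^t|\dot x|^2+|x-y|^2\dr s$ solves $\ddot x=x-y$ with $\dot x(t)=0$. It is given by
\begin{equation}\label{GREEN}
x(s)=a_s\,x(0)+\int_0^tG(s,r)y(r)\dr r,\qquad a_s=\frac{\cosh(t-s)}{\cosh t}\leq2e^{-s},
\end{equation}
where $G(s,r)=\sinh(s\wedge r)\cosh(t-s\vee r)/\cosh t$ is non-negative and $\int_0^tG(s,r)\dr r=1-a_s$.

If $x(0)$ is free and the prior $\frac12|x(0)-x_0|^2$ is added, the initial condition becomes $x(0)-\dot x(0)=x_0$. Let $\tilde y$ be equal to $x_0$ on $(-\infty,0)$ and to $y$ on $[0,t]$, and symmetric with respect to $t$. The minimizer is then
\begin{equation}\label{KALMAN}
x=\tfrac12e^{-|\cdot|}*\tilde y,\qquad\text{so that}\qquad x(t)=e^{-t}x_0+\int_0^te^{-(t-s)}y(s)\dr s.
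\end{equation}
Thus $x_0$ is forgotten at the rate $e^{-t}$, whatever the data.

\subsection{Curves of measures and couplings}

We write $\Law(X)$ for the law of $X$ and $\|X\|^2=\E|X|^2$. A \emph{random curve} is a square-integrable random element $X$ of $H^1(0,t;\R^d)$. Its laws $\rho_s=\Law(X_s)$ form a curve $\bm\rho\in AC^2(0,t;\Pro)$, whose metric derivative satisfies $|\dot\rho_s|\leq\|\dot X_s\|$ for a.e.\ $s$. Conversely, every $AC^2$ curve is obtained in this way with equality \cite[Theorems 8.2.1 and 8.3.1]{AGS}. We then call $X$ a \emph{lift} of $\bm\rho$.

Choosing between two lifts, or two couplings, with an independent coin shows that $|\dot\rho_s|^2$ and $\W_2^2(\cdot,\nu)$ are convex along mixtures of measures. Optimal couplings can be selected measurably with respect to time \cite[Corollary 5.22]{VIL}. We glue couplings, and enlarge the probability space, without further comment. Finally, $\W_\infty(\mu,\mu')\leq\delta$ means that some coupling moves no point by more than $\delta$.

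\section{The forgetting problem on the space of probability measures}

\subsection{Setting and main results}

An \emph{observation} is a continuous curve $(\nu_s)_{s\geq0}$ in $\Pro$. A \emph{prior} is a function $\V_0:\Pro\to[0,+\infty]$ which is narrowly lower semi-continuous and not identically $+\infty$. Following \cite{M}, we set
\begin{equation*}
\J_t(\bm\rho)=\V_0(\rho_0)+\frac12\int_0^t|\dot\rho_s|^2+\W_2^2(\rho_s,\nu_s)\dr s,
\qquad
\V(t,\mu)=\inf_{\rho_t=\mu}\J_t(\bm\rho),
\end{equation*}
and a \emph{Mortensen observer} at time $t$ is a minimizer $\hat\mu_t$ of $\V(t,\cdot)$.

For $t>0$, the curves in a sublevel set of $\J_t$ are uniformly bounded and uniformly H\"older for $\W_2$. They are therefore relatively compact for pointwise narrow convergence \cite[Proposition 3.3.1]{AGS}, and $\J_t$ is lower semi-continuous for this convergence. Hence $\J_t$ has minimizers, with or without a prescribed endpoint. We call the unconstrained minimizers \emph{optimal trajectories}. The observers are exactly their endpoints. Objects associated with a second prior $\V_0'$ carry a prime, and our statements hold for every choice of minimizers.

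We use the following conditions on the observation.
\begin{itemize}
\item[(H1)] Every $\nu_s$ is supported in $\Omega=[-R,R]^d$.
\item[(H2)] Every $\nu_s$ has a density bounded by $M$.
\end{itemize}

\begin{theorem}\label{UPPER}
Assume (H1) and (H2). There is $C=C(d,R,M)$ with the following property. For any priors $\V_0,\V_0'$, there is $t_0$, depending only on $d$, $R$ and the priors, such that for $t\geq t_0$ the optimal trajectories $\bm\rho,\bm\rho'$ on $[0,t]$ and the observers satisfy
\begin{equation*}
\int_{t/2}^t\W_2^4(\rho_s,\rho_s')\dr s\leq\frac Ct
\qquad\text{and}\qquad
\W_2(\hat\mu_t,\hat\mu_t')\leq C\,t^{-1/4}.
\end{equation*}
\end{theorem}

Both estimates are optimal.

\begin{theorem}\label{LOWER}
Let $d\geq2$. Each of the two statements below holds for some $c>0$, some $\W_2$-Lipschitz observation satisfying (H1) and (H2) for suitable $R$ and $M$, and two priors of the form
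\begin{equation}\label{PRIORS}
\V_0(\mu)=\frac12\W_2^2(\mu,\nu_0),\qquad
\V_0'(\mu)=\V_0(\mu)+\varepsilon\int_{\R^d}(1-f)\dr\mu,
\end{equation}
where $\varepsilon>0$ and $f:\R^d\to[0,1]$ is smooth.
\begin{enumerate}
\item There are times $t_k\to+\infty$ such that $\W_2(\hat\mu_{t_k},\hat\mu'_{t_k})\geq c\,t_k^{-1/4}$.
\item The observation is periodic on $[1,+\infty)$ and, for every large $t\in5\mathbb N$, the optimal trajectories satisfy $\W_2(\rho_s,\rho'_s)\geq c\,t^{-1/2}$ for all $s\in[0,t]$.
\end{enumerate}
\end{theorem}

\subsection{Optimality conditions and two limiting cases}

We denote by $C_*$ constants which depend only on $d$, $R$ and the priors.

\begin{lemma}\label{EL}
Assume (H1) and $t\geq1$. Let $X$ be a lift of an optimal trajectory, and let $Y$ be a measurable process such that $(X_s,Y_s)$ is an optimal coupling of $\rho_s$ and $\nu_s$. Then $\|X_0\|^2\leq C_*t$ and, almost surely,
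\begin{equation*}
\ddot X=X-Y,\qquad\dot X_t=0,\qquad\dist(X_s,\Omega)\leq2e^{-s}|X_0|.
\end{equation*}
\end{lemma}

\begin{proof}
Replace each path of $X$ by the curve \eqref{GREEN} with $x(0)=X_0$ and $y=Y$. This keeps $\rho_0$, and it strictly decreases $\J_t$ unless almost no path is changed. Hence $X$ is given by \eqref{GREEN}. The three pathwise statements follow, since $\Omega$ is convex and contains $0$. Comparison with a constant curve gives $\min\J_t\leq C_*t$. We conclude with $|X_0|\leq\int_0^1|\dot X_s|+|X_s-Y_s|+|Y_s|\dr s$.
\end{proof}

The next result explains the roles of the dimension and of (H2). Its second part is a dynamic version of the two-atom example of non-uniqueness of barycenters, see \cite[Figure 1]{CDM}.

\begin{prop}
\begin{enumerate}
\item If $d=1$ and (H1) holds, then $\W_2(\hat\mu_t,\hat\mu_t')\leq C_*\sqrt t\,e^{-t}$ for $t\geq1$.
\item If $d\geq2$, there are a periodic Lipschitz observation satisfying (H1) and two priors such that $\inf_{t\geq1}\W_2(\hat\mu_t,\hat\mu_t')>0$.
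\end{enumerate}
\end{prop}

\begin{proof}
Quantile functions identify $\mathcal P_2(\R)$ isometrically with a closed convex cone of $L^2(0,1)$. Formula \eqref{GREEN} preserves this cone, so it gives the optimal trajectory issued from $\rho_0$. Therefore $\W_2(\rho_t,\rho_t')=a_t\W_2(\rho_0,\rho_0')$, and the first point follows from Lemma \ref{EL}.

For the second point, let $y(s)=(\sin s)_+e_1+(\sin s)_-e_2$ and $\nu_s=\frac12(\delta_{y(s)}+\delta_{-y(s)})$. Take the priors $\frac12\W_2^2(\cdot,\mu^\pm)$, with $\mu^\pm=\frac12(\delta_{e_1\pm e_2}+\delta_{-(e_1\pm e_2)})$. Let $x$ be the curve \eqref{KALMAN} with $x_0=e_1+e_2$. Its coordinates $x_1,x_2$ are positive.

Write the criterion as the expectation of a Euclidean criterion, using a lift $X$ and optimal couplings with $\nu_s$ and $\mu^\pm$. Replacing all coordinates by their absolute values does not increase this expression, and turns the data into $y$ and $x_0$. The criterion is thus at least the Euclidean cost of $x$. Equality holds for $X=\varsigma(x_1e_1\pm x_2e_2)$, with $\varsigma$ a fair sign, because $y_1y_2=0$.

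Conversely, equality forces $|X_s\cdot e_i|=x_i(s)$ for all $s$ and $i$. The signs of the first two coordinates are then constant in time, and they must be those of the point of $\mu^\pm$ coupled with $X_0$. The optimal trajectories are therefore the ones just described. Their endpoints are at distance $2\min(x_1(t),x_2(t))$, which is bounded below by \eqref{KALMAN}.
\end{proof}

\section{Decay of the dependence on the prior}

In this section, (H1) and (H2) hold, and $C$ depends only on $d,R,M$.

\subsection{Strong convexity of the observation cost}

For $\bar\mu=\frac12(\mu+\mu')$, we set
\begin{equation*}
\D(\mu,\mu';\nu)=\tfrac12\W_2^2(\mu,\nu)+\tfrac12\W_2^2(\mu',\nu)-\W_2^2(\bar\mu,\nu)\geq0.
\end{equation*}
The next inequality belongs to the quantitative stability theory of optimal transport, and we claim no novelty for it. A version with exponent $6$, under stronger assumptions, is \cite[Theorem 2.1]{CDM}. See \cite{MER,LM} for recent sharp stability results. We include a short proof.

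\begin{lemma}\label{CONVEX}
If $\mu,\mu',\nu$ are supported in $\Omega$ and $\nu$ has a density bounded by $M$, then $\W_2^4(\mu,\mu')\leq C\,\D(\mu,\mu';\nu)$.
\end{lemma}

\begin{proof}
By Brenier's theorem, there are optimal maps $S$, $S'$ and $\nabla\psi$ from $\nu$ to $\mu$, $\mu'$ and $\bar\mu$. We can take $\psi$ convex on $\R^d$ with all its subgradients in $\Omega$. Let $F(x,y)=\psi^*(x)+\psi(y)-x\cdot y\geq0$. This function vanishes when $x=\nabla\psi(y)$, and it differs from $\frac12|x-y|^2$ by a function of $x$ plus a function of $y$. Hence
\begin{equation*}
\D=\int F(S(y),y)+F(S'(y),y)\dr\nu(y).
\end{equation*}
Let $h>0$. Testing $\psi^*(x)$ with $y\pm he_i$ and using the convexity of $\psi$, we get, at each point where $\psi$ is differentiable,
\begin{equation*}
h\,|x_i-\partial_i\psi(y)|\leq F(x,y)+\big[\psi(y+he_i)+\psi(y-he_i)-2\psi(y)\big].
\end{equation*}
The bracket is non-negative. Its integral on a line parallel to $e_i$ is $h^2$ times the total increase of the slope of $\psi$ on this line, so it is at most $2Rh^2$. Consequently,
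\begin{equation*}
h\,\|S_i-S_i'\|_{L^1(\nu)}\leq\D+2M(2R)^dh^2.
\end{equation*}
Optimizing in $h$ gives $\|S-S'\|_{L^1(\nu)}\leq C\sqrt\D$. Finally, $\W_2^2(\mu,\mu')\leq2R\sqrt d\,\|S-S'\|_{L^1(\nu)}$.
\end{proof}

\subsection{Expansion of the cost-to-go}

We fix $t\geq4$ and optimal trajectories $\bm\rho,\bm\rho'$, with processes $(X,Y)$ and $(X',Y')$ as in Lemma \ref{EL}. Let $\U_s(\mu)$ be the infimum of $\frac12\int_s^t|\dot\mu_r|^2+\W_2^2(\mu_r,\nu_r)\dr r$ over curves with $\mu_s=\mu$. This function is convex along mixtures and does not depend on the prior. The restrictions of $\bm\rho$ and $\bm\rho'$ to $[s,t]$ are optimal for it. We set
\begin{equation*}
w(s)=\W_2(\rho_s,\rho_s'),\qquad
\Gamma(s)=\U_s(\rho_s)+\U_s(\rho_s')-2\,\U_s\big(\tfrac12(\rho_s+\rho_s')\big)\geq0.
\end{equation*}
Using $\frac12(\bm\rho+\bm\rho')$ as a competitor on $[s,r]$ gives
\begin{equation}\label{MONOTONE}
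\Gamma(s)\geq\Gamma(r)+\int_s^r\D(\rho_\tau,\rho_\tau';\nu_\tau)\dr\tau,\qquad0\leq s\leq r\leq t.
\end{equation}
This is the monotonicity argument of \cite{LL} in variational form. To close the inequality, we use the fact that the cost-to-go is squeezed between two quadratic functions along an optimal trajectory, as in the proof of Mather's graph theorem in \cite{FAT}.

\begin{lemma}\label{SQUEEZE}
For $1\leq s\leq t$, we have $\Gamma(s)\leq2w(s)^2$ and $w(t)\leq e^{6(t-s)}w(s)$.
\end{lemma}

\begin{proof}
We first show that every square-integrable random vector $\xi$ satisfies
\begin{equation}\label{EXPANSION}
\big|\,\U_s(\Law(X_s+\xi))-\U_s(\rho_s)+\E[\dot X_s\cdot\xi]\,\big|\leq\|\xi\|^2.
\end{equation}
Perturb $X_r$ by $\alpha(r)\xi$ on an interval, keeping $Y$. Since $\ddot X=X-Y$, the expected running cost changes by the increment of $\alpha(r)\E[\dot X_r\cdot\xi]$ on this interval, plus $\frac12\|\xi\|^2\int(\dot\alpha^2+\alpha^2)$. The choice $\alpha(r)=e^{s-r}$ on $[s,t]$ gives the upper bound in \eqref{EXPANSION}. For the lower bound, take $\alpha(r)=(r-s+1)_+$ on $[0,s]$, and continue with an arbitrary curve issued from $\Law(X_s+\xi)$. The initial measure is unchanged, so the optimality of $\bm\rho$ yields
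\begin{equation*}
\U_s(\rho_s)\leq\E[\dot X_s\cdot\xi]+\tfrac23\|\xi\|^2+\U_s(\Law(X_s+\xi)).
\end{equation*}
This proves \eqref{EXPANSION}. The same estimate holds for $X'$.

Now couple the two processes so that $\Delta=X'-X$ satisfies $\|\Delta_s\|=w(s)$. Let $B$ be an independent fair coin with values in $\{0,1\}$. The law of $X_s+B\Delta_s$ is $\frac12(\rho_s+\rho_s')$. Applying \eqref{EXPANSION} with $\xi=\Delta_s$ and with $\xi=B\Delta_s$ gives $\Gamma(s)\leq2\|\Delta_s\|^2$, because the linear terms cancel.

Next, let $r\in[s,t]$. We bound $\U_r(\Law(X_r'+\zeta))$ from below by expanding at $X_r$. We bound it from above by expanding at $X_r'$, and then expanding $\U_r(\rho_r')$ at $X_r$. Comparing the two bounds gives
\begin{equation*}
\E[\dot\Delta_r\cdot\zeta]\leq\|\Delta_r\|^2+\|\zeta\|^2+\|\Delta_r+\zeta\|^2\leq3\|\Delta_r\|^2+3\|\zeta\|^2.
\end{equation*}
With $\zeta=\dot\Delta_r/6$ we obtain $\|\dot\Delta_r\|\leq6\|\Delta_r\|$, and Gr\"onwall's lemma concludes.
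\end{proof}

\subsection{Proof of the upper bound}

\begin{proof}[Proof of Theorem \ref{UPPER}]
By Lemma \ref{EL}, for $t\geq t_0$ and $s\geq t/4$, the measures $\rho_s$ and $\rho'_s$ are within distance $t^{-2}$ of their images by the projection on $\Omega$. We apply Lemma \ref{CONVEX} to these images. Writing $\D(s)=\D(\rho_s,\rho'_s;\nu_s)$ and using Lemma \ref{SQUEEZE}, we get
\begin{equation}\label{CLOSURE}
\Gamma(s)^2\leq4w(s)^4\leq C_0\big(\D(s)+t^{-2}\big),\qquad t/4\leq s\leq t,
\end{equation}
with $C_0=C_0(d,R,M)$.

We claim that $\Gamma(t/2)\leq C/t$. This is clear if $\Gamma(t/2)^2\leq2C_0t^{-2}$. Otherwise, since $\Gamma$ is non-increasing, \eqref{CLOSURE} gives $\D\geq\Gamma^2/(2C_0)$ on $[t/4,t/2]$. By \eqref{MONOTONE}, the non-decreasing function $1/\Gamma$ then has derivative at least $1/(2C_0)$ almost everywhere on this interval. Hence $\Gamma(t/2)\leq8C_0/t$.

It follows from \eqref{MONOTONE} that $\int_{t/2}^t\D\leq C/t$, and then from \eqref{CLOSURE} that $\int_{t/2}^tw^4\leq C/t$. In particular, $w(s)^4\leq C/t$ for some $s\in[t-1,t]$. Lemma \ref{SQUEEZE} gives $w(t)\leq e^6w(s)\leq Ct^{-1/4}$.
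\end{proof}

\section{Optimality of the rate}

We take $d=2$ until the last paragraph of this section. Unless stated otherwise, the positive constants $c,C$ are absolute. In particular, they do not depend on the horizon or on the parameters $j,k,k_0,m$ below.

Let us first describe the mechanism. The observation consists of four pieces, which touch each other when certain switches are closed. A small mass $m$ lying on the wrong side of a closed switch costs at most of order $m^2$ per unit of time. A surplus $m$ in a group of pieces cut off from the others costs of order $|m|$, so it is in effect forbidden. Carrying the mass from one piece to another also costs of order $|m|$, unless the switch stays closed for a long time. A reward $\varepsilon m$ from the prior, balanced against a cost $tm^2$, thus leaves a surplus of order $1/t$. A suitable sequence of constraints multiplies it by $2^k$ for a cost of order $4^km^2$, and we take $4^k$ of order $t$.

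\subsection{Switches}

Let $p\in C^{1,1}(\R)$ be compactly supported, with $p(a)=a^2/2$ for $|a|\leq1$ and $|p''|\leq1/2$ for $|a|>1$. Let $\zeta:\R\to[0,1]$ be smooth, equal to $0$ on $[-1,1]$ and to $1$ outside a compact set. We set $\chi=1-\zeta^2$ and $\kappa(a,b)=p(a)\chi(b)$. If $\zeta'$ and $\zeta''$ are small enough, then
\begin{equation}\label{KAPPA}
-I\leq D^2\kappa\leq I,\qquad D^2\kappa\leq\tfrac34I\ \text{ on }\{|a|>1\},\qquad\nabla\kappa(a,b)=(a,0)\ \text{ on }[-1,1]^2.
\end{equation}
Indeed, $D^2\kappa$ is uniformly close to $\operatorname{diag}(p''\chi,0)$, and for $|a|<1$,
\begin{equation*}
I-D^2\kappa=\begin{pmatrix}\zeta^2&2a\zeta\zeta'\\2a\zeta\zeta'&1-p\chi''\end{pmatrix}\geq0.
\end{equation*}
We fix such a $\kappa$, and a closed square $B$ centered at $0$ which contains its support and $[-2,2]^2$.

For a large fixed $\ell$, consider the rectangles
\begin{equation*}
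K_0=[0,3\ell+4]\times[-\ell-1,-1],\qquad
K_i=\big((i-1)(\ell+2)+[0,\ell]\big)\times[1,\ell+1],\quad i=1,2,3.
\end{equation*}
Let $K$ be their union and $\lambda$ the uniform probability measure on $K$. Each of the five pairs $01$, $02$, $03$, $12$, $23$ is separated by a corridor of width $2$. On each corridor we place three rigid copies $(B_\sigma,\kappa_\sigma)$ of $(B,\kappa)$, in such a way that $K\cap B_\sigma=B_\sigma\cap\{|a|\geq1\}$ in the local coordinates $(a,b)$. These fifteen copies are the \emph{switches}. As $\ell$ is large, we can require each box $B_\sigma$ to be at distance at least $2$ from the other boxes and from the two rectangles outside its pair. We call $B_\sigma\cap\{|a|\leq1\}$ the \emph{gap} of $\sigma$.

For $\theta=(\theta_\sigma)\in[0,1]^{15}$, let
\begin{equation*}
T_\theta=\id-\sum_\sigma\theta_\sigma\nabla\kappa_\sigma.
\end{equation*}
By \eqref{KAPPA}, this is the $2$-Lipschitz gradient of a convex function. Moreover $DT_\theta\geq(1-\theta_\sigma)I$ in $B_\sigma$, and $DT_\theta\geq\frac14I$ outside the gaps. If the gradient of a convex function takes the same value at two points, it is constant on the segment joining them. Therefore
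\begin{equation}\label{FIBRES}
T_\theta(z)=T_\theta(z'),\ z\neq z'\quad\Longrightarrow\quad z,z'\text{ lie in the gap of a single switch }\sigma\text{ with }\theta_\sigma=1.
\end{equation}
In particular, $T_\theta$ is injective on the interior of $K$. The measure $(T_\theta)_\#\lambda$ thus has a density bounded by $16/|K|$, and its support lies in a fixed square.

\subsection{The observation}

We divide time into \emph{slots} $I_n=[s_n,s_{n+1}]$, with $s_0=0$ and lengths $L_n\geq5$. In each slot, some switches are declared \emph{closed} and the others \emph{open}. Let $\mathcal I_\sigma$ be the union of the slots in which $\sigma$ is closed. We define
\begin{equation*}
\eta_\sigma(s)=\big(1-\dist(s,\mathcal I_\sigma)\big)_+,\qquad\Psi_s=T_{\eta(s)},\qquad\nu_s=(\Psi_s)_\#\lambda.
\end{equation*}
This observation is Lipschitz and satisfies (H1) and (H2). If $\sigma$ is open in slot $n$, then $\eta_\sigma=0$ on $I_n^\circ=[s_n+1,s_{n+1}-1]$.

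Of the three switches of a pair, one is called \emph{long} and two are called \emph{short}. One short switch is used only in even slots and the other only in odd slots. Thus a short switch is never closed in two consecutive slots.

Each slot has a \emph{level} $j\geq0$. We also keep track of \emph{charges} $q_1,q_2,q_3$, with $q_0=-q_1-q_2-q_3$. They describe the intended surplus of mass in the rectangles. An \emph{idle slot} of level $j$ has length $5$ and charges $(q_1,q_2,q_3)=(0,2^j,0)$. Its only closed switch is a short switch of the pair $02$.

For $0\leq j<k$, the \emph{doubling step} of level $j$ in episode $k$ starts from the charges $(0,2^j,0)$ and consists of the following six phases. All its slots have level $j$.
\begin{center}
\begin{tabular}{c|c|c|c}
phase&closed short switches&closed long switches&$2^{-j}(q_1,q_2,q_3)$ at the end\\\hline
1&$02$&$01$, $03$&$(-1,1,-1)$\\
2&$12$, $03$&none&$(-1,1,-1)$\\
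3&$23$, $01$&none&$(-1,1,-1)$\\
4&$01$, $03$&$02$&$(-1,2,-1)$\\
5&$12$, $23$&none&$(-1,2,-1)$\\
6&$02$&$01$, $03$&$(0,2,0)$
\end{tabular}
\end{center}
Each of the phases 2, 3, 5 is one slot of length $5$. Each of the \emph{long phases} 1, 4, 6 consists of $2\lceil k/L\rceil+1$ slots of length $L=5+j/5$, and the charges change during its middle slot. The \emph{halving step} of level $j$ is the doubling step run backwards.

Two properties can be read from the table. In each slot, the closed switches form a forest on $\{0,1,2,3\}$, and the charges sum to zero on each of its connected components. When some $q_i$ with $i\geq1$ changes, $i$ is a leaf attached to $0$ by a long switch.

\emph{Episode $k$} consists, in this order, of:
\begin{itemize}
\item $4^k$ idle slots of level $0$,
\item the doubling steps of levels $0,\dots,k-1$,
\item one idle slot of level $k$, whose right endpoint we call $t_k$,
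\item the halving steps of levels $k-1,\dots,0$.
\end{itemize}
The \emph{amplifying program} is the succession of episodes $k_0,k_0+1,\dots$, where $k_0\geq1$ is chosen later. The \emph{idle program} has only idle slots of level $0$. Its observation is periodic on $[1,+\infty)$.

\subsection{A reference trajectory and the excess cost}

We fix one of the two programs, and a horizon $t$ which is the right endpoint of a slot other than the first. Let $\theta$ be the Euclidean minimizer \eqref{KALMAN} for $y=\eta$ and $x_0=\eta(0)$. We set $\Phi_s=T_{\theta(s)}$, so that
\begin{equation}\label{PHI}
\ddot\Phi_s=\Phi_s-\Psi_s,\qquad\dot\Phi_0=\Phi_0-\Psi_0,\qquad\dot\Phi_t=0.
\end{equation}
The functions $g_\sigma=1-\theta_\sigma=\frac12e^{-|\cdot|}*(1-\tilde\eta_\sigma)$ satisfy, on $[0,t]$,
\begin{equation}\label{GAPS}
\begin{gathered}
|\dot g_\sigma|\leq g_\sigma,\qquad g_\sigma\geq c\ \text{ on every slot where $\sigma$ is open},\\
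g_\sigma(s)\leq e^{-r}\ \text{ if }[s-r,s+r]\subset\mathcal I_\sigma\cap[0,t].
\end{gathered}
\end{equation}
Every switch is open in one of the first two slots. Hence $g_\sigma>0$, and $\Phi_s$ is a bi-Lipschitz homeomorphism of $\R^2$. When $s$ is in an idle slot, $\Phi_s^{-1}$ is $C$-Lipschitz. We define $u$ and $\phi$ by
\begin{equation*}
u(s,\Phi_s(z))=-\sum_\sigma\dot\theta_\sigma(s)\Big(\kappa_\sigma(z)-\frac{\theta_\sigma(s)}2|\nabla\kappa_\sigma(z)|^2\Big),
\qquad
\phi_s(x)=\frac{|x|^2}2-\partial_su(s,x)-\frac12|\nabla u(s,x)|^2.
\end{equation*}

\begin{lemma}\label{POTENTIALS}
The function $u$ is $C^{1,1}$, with $\nabla u(s,\cdot)=\dot\Phi_s\circ\Phi_s^{-1}$ and $\nabla\phi_s=\Psi_s\circ\Phi_s^{-1}$. Moreover $\nabla u(s,\cdot)$ is $1$-Lipschitz and $0\leq D^2\phi_s\leq CI$.
\end{lemma}

\begin{proof}
The function $u$ is Lipschitz. The gradient in $z$ of the right-hand side of its definition is $D\Phi_s\,\dot\Phi_s$, which gives the formula for $\nabla u$. Differentiating the definition in $s$ shows that $\partial_su$ is Lipschitz too, since $\ddot\theta=\theta-\eta$ is Lipschitz. Differentiating $\nabla u(s,\Phi_s)=\dot\Phi_s$ gives $\nabla(\partial_su+\frac12|\nabla u|^2)\circ\Phi_s=\ddot\Phi_s$. The formula for $\nabla\phi_s$ then follows from \eqref{PHI}.

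Outside the boxes, $u=0$. In $B_\sigma$, the eigenvalues of $D_x^2u$ and $D^2\phi_s$ are respectively
\begin{equation*}
\frac{\alpha\dot g_\sigma}{1-\alpha\theta_\sigma}\qquad\text{and}\qquad\frac{1-\alpha\eta_\sigma}{1-\alpha\theta_\sigma},
\end{equation*}
where $\alpha\in[-1,1]$ is an eigenvalue of $D^2\kappa_\sigma$. The first has modulus at most $1$ by \eqref{GAPS}. The second lies in $[0,2]$ if $\eta_\sigma(s)=1$. If $\eta_\sigma(s)<1$, then $g_\sigma(s)\geq c$ and it lies in $[0,2/c]$.
\end{proof}

We introduce the Bregman divergence
\begin{equation*}
\beta_s(z,w)=\phi_s(\Phi_sz)-\phi_s(\Phi_sw)-\Psi_sw\cdot(\Phi_sz-\Phi_sw).
\end{equation*}
Since $\phi_s$ is convex with a $C$-Lipschitz gradient,
\begin{equation}\label{BREGMAN}
c\,|\Psi_sz-\Psi_sw|^2\leq\beta_s(z,w)\leq|\Phi_sz-\Phi_sw|\,|\Psi_sz-\Psi_sw|\leq C|\Phi_sz-\Phi_sw|^2.
\end{equation}
Let $\B_s(\mu)$ be the minimum of $\E\beta_s(Z,W)$ over couplings with $\Law(Z)=\mu$ and $\Law(W)=\lambda$. We write every random curve as $X_s=\Phi_s(Z_s)$, and we define its \emph{excess} by
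\begin{equation*}
\A(Z)=\B_0(\Law(Z_0))+\int_0^t\frac12\E|\dot X_s-\nabla u(s,X_s)|^2+\B_s(\Law(Z_s))\dr s\geq0.
\end{equation*}
For a.e.\ $s$, the vector $\dot X_s-\nabla u(s,X_s)$ is the derivative of $r\mapsto\Phi_s(Z_r)$ at $r=s$. Therefore, if $D\Phi_s\geq gI$ near $Z_s$,
\begin{equation}\label{SPEED}
g|\dot Z_s|\leq|\dot X_s-\nabla u(s,X_s)|\leq2|\dot Z_s|.
\end{equation}

\begin{lemma}\label{EXCESS}
Let $\V_0=\frac12\W_2^2(\cdot,\nu_0)$. The only optimal trajectory is $s\mapsto(\Phi_s)_\#\lambda$. If $\bm\rho$ is the curve of laws of a random curve $X$, then $\J_t(\bm\rho)\leq\min\J_t+\A(Z)$, with equality when $X$ is a lift.
\end{lemma}

\begin{proof}
For $x=\Phi_sz$, the quantity $\frac12|x-\Psi_sw|^2-\beta_s(z,w)-\frac12|x|^2+\phi_s(x)$ does not depend on $z$. Hence, for numbers $c_s$ independent of $X$,
\begin{equation*}
\tfrac12\W_2^2(\rho_s,\nu_s)=\B_s(\Law(Z_s))+\E\big[\tfrac12|X_s|^2-\phi_s(X_s)\big]+c_s.
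\end{equation*}
By the definition of $\phi$, we also have
\begin{equation*}
\tfrac12|\dot X_s|^2+\tfrac12|X_s|^2-\phi_s(X_s)=\tfrac12|\dot X_s-\nabla u(s,X_s)|^2+\frac{\mathrm d}{\mathrm ds}u(s,X_s).
\end{equation*}
Now $u(t,\cdot)=0$, and \eqref{PHI} shows that $u(0,\cdot)$ and $\frac12|\cdot|^2-\phi_0$ differ by a constant. Adding these identities gives
\begin{equation*}
\V_0(\rho_0)+\frac12\int_0^t\|\dot X_s\|^2+\W_2^2(\rho_s,\nu_s)\dr s=\A(Z)+\text{constant}.
\end{equation*}
The excess vanishes if $Z$ is constant in time with law $\lambda$, so the constant is $\min\J_t$. Conversely, if $\A(Z)=0$, then $Z$ is constant by \eqref{SPEED}, and it has law $\lambda$ by \eqref{BREGMAN} and \eqref{FIBRES}.
\end{proof}

\subsection{Every cheap trajectory amplifies its surplus}

Let $N_i=\{\dist(\cdot,K_i)<\frac12\}$, and let $\Sigma$ be the complement of $N_0\cup\dots\cup N_3$. For a random curve, we define the surplus
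\begin{equation*}
Q_i(s)=\PP(Z_s\in N_i)-\lambda(K_i).
\end{equation*}

\begin{lemma}\label{RIGID}
There is an absolute constant $C_1$ such that every random curve satisfies $\PP(Z_0\in\Sigma)\leq C_1\A(Z)$ and:
\begin{enumerate}
\item $|2^{-k}Q_2(t)-Q_2(0)|\leq C_1\A(Z)$, for the amplifying program and $t=t_k$,
\item $|Q_2(s)-Q_2(0)|\leq C_1\A(Z)$ for all $s\in[0,t]$, for the idle program.
\end{enumerate}
\end{lemma}

\begin{proof}
Choose a measurable process $W$ such that $(Z_s,W_s)$ is optimal in $\B_s(\Law(Z_s))$. We set $I_n^*=[s_n-2,s_{n+1}+2]\cap[0,t]$ and
\begin{equation*}
A_n=\int_{I_n^*}\frac12|\dot X_s-\nabla u(s,X_s)|^2+\beta_s(Z_s,W_s)\dr s,
\qquad\text{so that}\qquad\sum_n\E A_n\leq2\A(Z).
\end{equation*}
Consider a slot $I_n\subset[0,t]$ of level $j$. Recall that $L_n\leq5+j/5$.

\smallbreak
\noindent\textbf{Visits to $\Sigma$ are expensive.} Suppose that $Z_r\in\Sigma$ for some $r\in I_n$. Let $O$ be the open ball of center $Z_r$ and radius $\frac12$, and suppose that $O$ meets the box of no long switch closed in slot $n$. We claim that $A_n\geq c2^{-j}$.

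The ball $O$ is disjoint from $K$ and meets at most one box. The corresponding switch, if any, is open in slot $n$ or in an adjacent slot contained in $[0,t]$. Hence $\Psi_s=\id$ on $O$ for $s$ in some unit subinterval of $I_n^*$. By \eqref{GAPS}, we also have $D\Phi_s\geq ce^{-L_n}I$ on $O$ for all $s\in I_n^*$.

If $|Z_s-Z_r|\geq\frac14$ for some $s\in I_n^*$, then \eqref{SPEED} and the Cauchy-Schwarz inequality give
\begin{equation*}
A_n\geq\frac{ce^{-2L_n}}{L_n+4}\geq ce^{-3L_n}\geq c2^{-j}.
\end{equation*}
Otherwise, for $s$ in the unit subinterval, $\Psi_s$ is the identity on the ball of center $Z_s$ and radius $\frac14$, and $W_s$ lies outside this ball. The monotonicity of $\Psi_s$ along the segment $[Z_s,W_s]$ gives $|\Psi_sZ_s-\Psi_sW_s|\geq\frac14$. Then $A_n\geq c$ by \eqref{BREGMAN}, and the claim is proved.

If no long switch is closed in slot $n$, Markov's inequality now yields
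\begin{equation}\label{SIGMA}
\PP(Z_s\in\Sigma)\leq C2^j\,\E A_n,\qquad s\in I_n.
\end{equation}
For $n=0$, this is the first assertion of the lemma.

\smallbreak
\noindent\textbf{Conservation.} Assume that no long switch bordering $K_i$ is closed in slot $n$. A path which enters or leaves $N_i$ during $I_n$ passes through $\partial N_i\subset\Sigma$, and the claim applies at that point. Hence
\begin{equation}\label{CONSERVATION}
|Q_i(s)-Q_i(s')|\leq C2^j\,\E A_n,\qquad s,s'\in I_n.
\end{equation}

\smallbreak
\noindent\textbf{Neutrality.} Assume that no long switch is closed in slot $n$, and let $\mathsf C$ be a component of the forest of closed switches. For $s\in I_n^\circ$, the map $\Psi_s$ is one of the finitely many $T_\theta$ with $\theta\in\{0,1\}^{15}$. If $i$ and $i'$ lie in different components, the compact sets $\Psi_s(\overline{N_i})$ and $\Psi_s(K_{i'})$ are disjoint by \eqref{FIBRES}. Thus $\beta_s\geq c$ on $N_i\times K_{i'}$. Since $W_s$ has law $\lambda$, we deduce that
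\begin{equation*}
\Big|\sum_{i\in\mathsf C}Q_i(s)\Big|\leq\PP(Z_s\in\Sigma)+C\,\E\beta_s(Z_s,W_s),\qquad s\in I_n^\circ.
\end{equation*}
Averaging over $I_n^\circ$ and using \eqref{SIGMA} and \eqref{CONSERVATION}, we obtain
\begin{equation}\label{NEUTRAL}
\Big|\sum_{i\in\mathsf C}Q_i(s)\Big|\leq C2^j\,\E A_n,\qquad s\in I_n.
\end{equation}

\smallbreak
\noindent\textbf{Doubling.} Consider a doubling step of level $j$, at the beginning of which $Q_2=\mathsf q$. We write $\approx$ for equality up to $C2^j\sum\E A_n$, where the sum runs over the slots of this step. We apply \eqref{CONSERVATION} and \eqref{NEUTRAL} phase by phase.
\begin{itemize}
\item Throughout phases 1 to 3, conservation gives $Q_2\approx\mathsf q$.
\item Neutrality gives $Q_1\approx-\mathsf q$ in phase 2, and $Q_3\approx-\mathsf q$ in phase 3. Both values are conserved until the end of phase 5.
\item In phase 5, neutrality gives $Q_2\approx-Q_1-Q_3\approx2\mathsf q$. This value is conserved in phase 6.
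\end{itemize}
Hence the initial value of $2^{-j}Q_2$ and the final value of $2^{-j-1}Q_2$ differ by at most $C\sum\E A_n$. The same argument, read backwards, applies to a halving step. In an idle slot of level $j$, the quantity $2^{-j}Q_2$ varies by at most $C\,\E A_n$ by \eqref{CONSERVATION}. Summing these estimates proves both statements.
\end{proof}

\subsection{A cheap trajectory with a prescribed surplus}

\begin{lemma}\label{CHEAP}
There are absolute constants $c_0,C_2$ such that, in each of the following cases, some random curve satisfies $Z_0\in K$, $Q_2(0)=m$ and the stated bound:
\begin{enumerate}
\item $\A(Z)\leq C_2(4^km^2+2^{-k_0}m)$, for the amplifying program, $t=t_k$ and $0<m\leq c_04^{-k}$,
\item $\A(Z)\leq C_2\,tm^2$, for the idle program and $0<m\leq c_0$.
\end{enumerate}
\end{lemma}

\begin{proof}
In a slot $n$ of level $j$, we set $\delta=3|K|2^jm$. By the choice of $c_0$, the number $\delta$ is as small as we wish, and $\delta L_n\leq1$.

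\smallbreak
\noindent\textbf{Resting configurations.} For a closed switch $\sigma$, consider the strips
\begin{equation*}
S_\sigma^\pm=\{1\leq\pm a\leq1+\delta,\ |b|\leq1\}\subset K,
\end{equation*}
and let $\upsilon_\sigma^\pm$ be the uniform probability measures on them. The current charges $q$ sum to zero on each component of the forest of closed switches. There are therefore unique numbers $J_\sigma$ such that
\begin{equation*}
\lambda^{n,q}=\lambda+\sum_{\sigma\text{ closed}}J_\sigma(\upsilon_\sigma^+-\upsilon_\sigma^-)
\quad\text{satisfies}\quad
\lambda^{n,q}(K_i)=\lambda(K_i)+mq_i\ \text{ for all }i.
\end{equation*}
We have $|J_\sigma|\leq\frac m2\sum_i|q_i|\leq2^{j+1}m=\frac13\lambda(S_\sigma^\pm)$, so $\lambda^{n,q}$ is a probability measure.

There is a coupling $(Z,W)$ of $\lambda^{n,q}$ and $\lambda$ such that $Z=W$, except on an event of probability at most $C\delta$. On this event, $W$ lies in a strip $S_\sigma^\pm$ and $Z$ is its image under the reflection $a\mapsto-a$. Recall that $T_\theta$ is $2$-Lipschitz and that $T_\theta(\pm1,b)=(\pm(1-\theta_\sigma),b)$ for $|b|\leq1$. On the exceptional event we thus have, for $s\in I_n$,
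\begin{equation}\label{MIRROR}
|\Psi_sZ-\Psi_sW|\leq4\delta,\qquad|\Phi_sZ-\Phi_sW|\leq2g_\sigma(s)+4\delta.
\end{equation}
By \eqref{GAPS}, $\int_{I_n}g_\sigma\leq2$ for every closed switch. Hence \eqref{BREGMAN} gives
\begin{equation}\label{REST}
\int_{I_n}\B_s(\lambda^{n,q})\dr s\leq C\delta^2\int_{I_n}\Big(\delta+\sum_{\sigma\text{ closed}}g_\sigma(s)\Big)\dr s\leq C\delta^2.
\end{equation}
If $Z$ is further displaced by at most $C\delta$, then $\beta_s\leq C\delta$ on the exceptional event and $\beta_s\leq C\delta^2$ outside it. Consequently,
\begin{equation}\label{NEAR}
\W_\infty(\mu,\lambda^{n,q})\leq C\delta\quad\Longrightarrow\quad\B_s(\mu)\leq C\delta^2\ \text{ for }s\in I_n.
\end{equation}

\smallbreak
\noindent\textbf{Change of slot.} Let $\lambda^q$ have constant density on each $K_i$, with mass $\lambda(K_i)+mq_i$. We claim that $\W_\infty(\lambda^{n,q},\lambda^q)\leq C\delta$.

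At most three switches are closed. The restriction of $\lambda^{n,q}$ to $K_i$ is thus the average of three measures of the form $\lambda|_{K_i}+J\upsilon$, where $\upsilon$ is uniform on a strip $S$ and $|J|\leq\lambda(S)$. It suffices to make each of them uniform by displacements of size $C\delta$. We first rearrange it monotonically along each line normal to the side carrying $S$, so that its density becomes constant on this line. The new density is $|K|^{-1}+O(\delta)$ and depends only on the tangential variable. A second monotone rearrangement, in that variable, makes it constant. In both steps, the distribution functions differ by $O(\delta)$ and the target density is bounded below, so the displacement is $O(\delta)$. This proves the claim.

Consecutive slots have the same charges at their common endpoint, and their levels differ by at most one. Hence $\W_\infty(\lambda^{n-1,q},\lambda^{n,q})\leq C\delta$. During the first unit of time of slot $n\geq1$, we move $Z$ at constant speed along such a coupling. By \eqref{SPEED} and \eqref{NEAR}, this contributes at most $C\delta^2$ to the excess.

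\smallbreak
\noindent\textbf{Change of charges.} Let $n$ be the middle slot of a long phase in episode $l$, in which the charges change from $q$ to $q'$. Only the coefficients $J_\sigma$ of the long switches change, and $g_\sigma\leq e^{-l}$ on $I_n$ for these switches, by \eqref{GAPS}. Take couplings $(Z^0,W)$ and $(Z^1,W)$ as above for $\lambda^{n,q}$ and $\lambda^{n,q'}$, such that $Z^0=Z^1$ unless $W$ lies in a strip of a closed long switch. During the second unit of time of the slot, we set
\begin{equation*}
X_s=(1-\tau)\Phi_sZ^0+\tau\Phi_sZ^1,\qquad\tau=s-s_n-1.
\end{equation*}
On the event $Z^0=Z^1$, the path $Z$ is at rest, and the contribution to the excess is at most $C\delta^2$ as in \eqref{REST}. The complementary event has probability at most $C\delta$. On it, by \eqref{MIRROR}, the points $\Phi_sZ^0$, $\Phi_sZ^1$ and $X_s$ lie within $C(e^{-l}+\delta)$ of $\Phi_sW$. Moreover,
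\begin{equation*}
\dot X_s=\Phi_sZ^1-\Phi_sZ^0+(1-\tau)\nabla u(s,\Phi_sZ^0)+\tau\nabla u(s,\Phi_sZ^1).
\end{equation*}
By Lemma \ref{POTENTIALS} and \eqref{BREGMAN}, both $|\dot X_s-\nabla u(s,X_s)|^2$ and $\beta_s(Z_s,W)$ are then at most $C(e^{-l}+\delta)^2$. The change of charges therefore costs at most $C\delta^2+C\delta e^{-2l}$.

\smallbreak
\noindent\textbf{Total cost.} We start from the resting configuration of the first slot, glue the above moves together, and keep $Z$ at rest between them. Then $Z_0\in K$ and $Q_2(0)=m$, and the term $\B_0$ is at most $Cm^2$ by \eqref{NEAR}. Apart from the terms $\delta e^{-2l}$, a slot of level $j$ costs at most $C4^jm^2$. This proves the bound for the idle program.

In episode $l$, the two steps of level $j<l$ contain six changes of charges and at most $Cl/(j+1)\leq C(l-j)$ slots. Including its idle slots, episode $l$ thus costs at most
\begin{equation*}
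Cm^2\Big(4^l+\sum_{j<l}(l-j)4^j\Big)+Cm\,e^{-2l}\sum_{j<l}2^j\leq C4^lm^2+C2^{-l}m.
\end{equation*}
Summing over $k_0\leq l\leq k$ concludes the proof.
\end{proof}

\subsection{Proof of the lower bounds}

\begin{proof}[Proof of Theorem \ref{LOWER}]
We set $\varepsilon=1/(2C_1)$ and $c_1=\min(c_0,\varepsilon/(4C_2))$, and we fix $k_0$ such that $C_22^{-k_0}\leq\varepsilon/4$. This determines the observations.

The map $\Phi_0$ depends on the horizon. By \eqref{KALMAN} and \eqref{GAPS}, it converges uniformly to a homeomorphism as $t\to+\infty$. The compact sets $\overline{N_i}$ are disjoint. For each program, we can thus fix a smooth $f:\R^2\to[0,1]$ such that, for all large horizons, $f=1$ on $\Phi_0(N_2)$ and $f=0$ on $\Phi_0(N_i)$ for $i\neq2$. This determines the priors \eqref{PRIORS}.

Consider the amplifying program and $t=t_k$ with $k$ large. Let $X=\Phi(Z)$ be a lift of an optimal trajectory for $\V_0'$. We compare it with the curve of Lemma \ref{CHEAP} for $m=c_14^{-k}$. Lemma \ref{EXCESS} gives
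\begin{equation*}
\A(Z)-\varepsilon\big(\E f(X_0)-\lambda(K_2)\big)\leq C_2(4^km^2+2^{-k_0}m)-\varepsilon m\leq-\frac{\varepsilon m}2.
\end{equation*}
On the other hand, Lemma \ref{RIGID} gives
\begin{equation*}
\E f(X_0)-\lambda(K_2)\leq Q_2(0)+\PP(Z_0\in\Sigma)\leq2^{-k}Q_2(t)+2C_1\A(Z).
\end{equation*}
Since $2C_1\varepsilon=1$, the excess cancels, and we find
\begin{equation*}
Q_2(t)\geq2^{k-1}m=\frac{c_1}2\,2^{-k}.
\end{equation*}
Any coupling of $\Law(Z_t)$ and $\lambda$ sends a mass at least $Q_2(t)$ from $N_2$ to $K\setminus K_2$, and these two sets are at distance more than $1$. The observer for $\V_0$ is $(\Phi_t)_\#\lambda$ by Lemma \ref{EXCESS}. Moreover $\Phi_t^{-1}$ is $C$-Lipschitz, because the last slot is idle. As $t_k\geq4^k$, we conclude that
\begin{equation*}
\W_2^2(\hat\mu_{t_k},\hat\mu'_{t_k})\geq c\,\W_2^2(\lambda,\Law(Z_t))\geq c\,Q_2(t)\geq c\,2^{-k}\geq c\,t_k^{-1/2}.
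\end{equation*}
This is the first statement.

For the idle program, we repeat the argument with $m=c_1/t$ and with the second parts of Lemmas \ref{RIGID} and \ref{CHEAP}. It gives $Q_2(s)\geq m/2$ for every $s\in[0,t]$. All slots are idle, so $\W_2^2(\rho_s,\rho_s')\geq c/t$. This is the second statement.

Finally, let $d>2$. We take the product of $\nu_s$ with the uniform measure on $[0,1]^{d-2}$, and we let $f$ depend on the first two coordinates. For both priors, projecting a curve on the plane does not increase the criterion, and taking the product of a planar curve with the uniform measure preserves it. Optimal trajectories therefore project to planar optimal trajectories. Since projection does not increase $\W_2$, the lower bounds persist.
\end{proof}

\section{Conclusion and perspectives}

For the model without drift, with a squared Wasserstein observation cost and observations of bounded density and support, the worst-case rate of forgetting in dimension $d\geq2$ is exactly $t^{-1/4}$. In our example, the observer for $\V_0$ is an ordinary Kalman-Bucy filter in the parameters $\theta$. The slow mode lies outside this family, in the distribution of mass between the four pieces.

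Several questions remain open. The rate $t^{-1/4}$ is attained along a sequence of times, and we do not know whether it can be attained at all large times. The second prior in Theorem \ref{LOWER} is a bounded linear perturbation of a squared distance, and we have not treated a pair of squared distances. The supports of our observations change topology, so a better rate may hold for densities bounded below on a fixed convex set. Finally, we have not considered the models of \cite{M} with a drift or with partial observations.

\end{document}
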